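# A linear-algebraic proof of consistency for the $\ell_1$-penalized log-determinant estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ravikumar, Wainwright, Raskutti and Yu showed that, under an incoherence condition, the $\ell_1$-penalized log-determinant estimator $\widehat\Theta$ of a sparse concentration matrix selects no false edges and is accurate in every entry. Their proof builds a primal-dual witness, expands a matrix inverse in a series, and applies Brouwer's theorem. We give a proof of about a page that uses none of these. The estimation error solves an exact linear equation with the positive definite matrix $\Sigma^*\otimes\widehat\Theta^{-1}$, and the optimality conditions alone show that this matrix inherits incoherence. The sample size condition printed in the original theorem is known to omit a factor that its proof needs. Our condition is weaker than the corrected one, and our error bound is smaller. A Gaussian model on six nodes shows that the uncorrected statement is false, and that our dependence on the incoherence parameter has the right order.

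## 1 Introduction

A basic problem in high-dimensional statistics is to estimate the inverse covariance, or concentration matrix, $\Theta^*=(\Sigma^*)^{-1}$ of a random vector in $\mathbb R^p$ from $n$ samples, where $n$ may be much smaller than $p$. When $\Theta^*$ is sparse, a standard method is to minimize a log-determinant loss with an $\ell_1$ penalty. This estimator, the graphical Lasso, was developed by Yuan and Lin [11], Banerjee et al. [1] and Friedman et al. [2]. Rothman et al. [6] obtained its rate in Frobenius norm. The main theorem of Ravikumar et al. [5, Theorem 1] goes further: under an incoherence condition, it bounds the error in each entry and excludes all false edges.

The proof in [5] follows the primal-dual witness method of Wainwright [9]. It introduces a second program restricted to the true support, bounds a Taylor remainder by a Neumann series, locates the restricted solution by Brouwer's theorem, and then checks strict dual feasibility. The later proofs that we know keep this plan. Waghmare et al. [8] replace Brouwer's theorem by Banach's in order to treat functional data, and Xie [10] adapts the original argument to a related estimator. Graczyk et al. [3] refine the witness and fixed-point analysis, extend it to polyhedral penalties, and weaken its hypotheses. They also point out that the proof in [5] needs a stronger sample size condition than the one printed there, and they state the corrected theorem.

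In this paper we work with the estimator $\widehat\Theta$ itself. The starting point is the classical identity
$$
\Sigma^*(\widehat\Theta-\Theta^*)\widehat\Theta^{-1}=\Sigma^*-\widehat\Theta^{-1},
$$
which we read as a *linear* equation for the error, with coefficient matrix $H=\Sigma^*\otimes\widehat\Theta^{-1}$. Although $H$ depends on the estimator, we can control it before we know anything about the error. The reason is that $\widehat\Theta^{-1}$ always lies entrywise within $\lambda_n$ of the sample covariance, where $\lambda_n$ is the penalty level; this is the dual constraint of [1]. It follows that $H$ is incoherent, and an argument for the ordinary linear Lasso finishes the proof.

That last argument is the projection argument of van de Geer and Bühlmann [7, Lemmas 6.1 and 6.2], and we give it in full. Transferring incoherence to a nearby matrix is also a familiar step; see, for instance, [4]. Our contribution is the choice of $H$, which lets these linear arguments apply to the log-determinant program with no remainder term.

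The result contains the corrected theorem of [5] for all values of the parameters. It contains the theorem exactly as printed over a range that includes every incoherence parameter $\alpha\ge 1/2$. No proof can cover the printed statement for all $\alpha$, because it is false when $\alpha$ is small. We have not found an earlier counterexample.

Section 2 fixes the setting, and Section 3 states the theorem and compares it with the original. Section 4 contains the proof. Section 5 gives the counterexample, on which the proof does not depend.

**Notation.** For a matrix $U$, we write $\|U\|_\infty=\max_{i,j}|U_{ij}|$ and $|||U|||_\infty=\max_i\sum_j|U_{ij}|$, so that $\|UV\|_\infty\le|||U|||_\infty\|V\|_\infty$. The spectral and Frobenius norms are $|||U|||_2$ and $|||U|||_F$. We identify $p\times p$ matrices, symmetric or not, with vectors indexed by ordered pairs, with inner product $\langle U,V\rangle=\sum_{i,j}U_{ij}V_{ij}$. For a set $S$ of pairs, $U_S$ is the corresponding subvector. For symmetric $A$ and $B$, the Kronecker product acts by $(A\otimes B)V=AVB$. It is positive definite when $A$ and $B$ are.

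## 2 Background and set-up

Let $X\in\mathbb R^p$, with $p\ge2$, have mean zero and covariance $\Sigma^*\succ0$. The edge set of a matrix $\Theta$ is $E(\Theta)=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$. Let $S$ be the full support of $\Theta^*=(\Sigma^*)^{-1}$, consisting of $E(\Theta^*)$ and the diagonal. Let $d$ be the largest number of non-zero entries in a row of $\Theta^*$.

### 2.1 The penalized log-determinant program

From samples $X^{(1)},\dots,X^{(n)}$, form $\widehat\Sigma=\frac1n\sum_kX^{(k)}(X^{(k)})^T$, and let $W=\widehat\Sigma-\Sigma^*$. For $\lambda_n>0$, the estimator is
$$
\widehat\Theta=\arg\min_{\Theta\succ0}\Big\{\langle\Theta,\widehat\Sigma\rangle-\log\det\Theta+\lambda_n\sum_{i\ne j}|\Theta_{ij}|\Big\}.\tag{1}
$$
We use only its standard optimality conditions. Appendix A includes a short proof.

**Lemma 1.** *If $\widehat\Sigma$ has positive diagonal, then (1) has a unique solution, and*
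$$
\widehat\Theta^{-1}=\widehat\Sigma+\lambda_nZ,\tag{2}
$$
*where $Z$ is symmetric with zero diagonal, $\|Z\|_\infty\le1$, and $Z_{ij}\widehat\Theta_{ij}=|\widehat\Theta_{ij}|$ for $i\ne j$.*

### 2.2 Tail conditions

As in [5], the tail condition $\mathcal T(f,v_*)$ means that
$$
\mathbb P\big[|W_{ij}|\ge t\big]\le 1/f(n,t)\qquad\text{for all }i,j\text{ and all }t\in(0,1/v_*],
$$
where $f$ is positive and increasing in each argument, and $1/0=\infty$. Let $\bar n_f(t,r)$ be the largest $n$, and $\bar\delta_f(n,r)$ the largest $t$, for which $f(n,t)\le r$. By monotonicity,
$$
n>\bar n_f(t,r)\quad\Longrightarrow\quad\bar\delta_f(n,r)<t.\tag{3}
$$
Suppose that $\delta=\bar\delta_f(n,p^\tau)<1/v_*$. Then $\mathbb P[|W_{ij}|\ge t]\le p^{-\tau}$ for all $t\in(\delta,1/v_*]$. Letting $t\downarrow\delta$ and summing over the $p(p+1)/2<p^2$ distinct entries gives
$$
\mathbb P\big[\|W\|_\infty\le\delta\big]>1-1/p^{\tau-2}.\tag{4}
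$$

## 3 Main result and its consequences

### 3.1 Conditions on the model

Let $\Gamma^*=\Sigma^*\otimes\Sigma^*$ be the Hessian of the loss at $\Theta^*$, and set
$$
K_{\Sigma^*}=|||\Sigma^*|||_\infty,\qquad K_{\Gamma^*}=|||(\Gamma^*_{SS})^{-1}|||_\infty.
$$
The incoherence condition is that of [5].

**Assumption 1.** For some $\alpha\in(0,1]$, we have $|||\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}|||_\infty\le1-\alpha$.

The required sample size is governed by
$$
M=\frac3\alpha\Big(1+\frac8\alpha\Big)\,d\,K_{\Sigma^*}K_{\Gamma^*}.
$$

### 3.2 Elementwise error and edge selection

**Theorem 1.** *Suppose that Assumption 1 and the tail condition $\mathcal T(f,v_*)$ hold. Fix $\tau>2$, take $\lambda_n=(8/\alpha)\,\bar\delta_f(n,p^\tau)$, and suppose that*
$$
n>\bar n_f\big(1/\max\{v_*,M\},\ p^\tau\big).\tag{5}
$$
*Put $\varepsilon=\frac32(1+8/\alpha)K_{\Gamma^*}\,\bar\delta_f(n,p^\tau)$. With probability greater than $1-1/p^{\tau-2}$, the program (1) has a unique solution, and:*

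*(a) $\|\widehat\Theta-\Theta^*\|_\infty\le\varepsilon$.*

*(b) $E(\widehat\Theta)\subseteq E(\Theta^*)$, and $E(\widehat\Theta)$ contains every edge with $|\Theta^*_{ij}|>\varepsilon$.*

For an exponential tail function $f(n,t)=\frac14e^{cnt^2}$, condition (5) reads $n>c^{-1}\max\{v_*,M\}^2\log(4p^\tau)$. For a polynomial tail function $f(n,t)=c\,n^mt^{2m}$ with $v_*=0$, it reads $n>M^2(p^\tau/c)^{1/m}$. Sign recovery and rates in other norms follow as in [5].

**Corollary 1.** *Let $s=|E(\Theta^*)|$. On the event in Theorem 1,*
$$
|||\widehat\Theta-\Theta^*|||_F\le\varepsilon\sqrt{s+p},\qquad|||\widehat\Theta-\Theta^*|||_2\le\varepsilon\min\{\sqrt{s+p},\,d\}.
$$
*If $|\Theta^*_{ij}|>\varepsilon$ on every edge, then $\widehat\Theta$ and $\Theta^*$ have the same sign pattern.*

*Proof.* The error is symmetric and supported on $S$, and its entries are at most $\varepsilon$ in absolute value. This gives the Frobenius bound and the claim about signs. The spectral norm of a symmetric matrix is at most both its Frobenius norm and its norm $|||\cdot|||_\infty$. ∎

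### 3.3 Comparison with the original statement

Theorem 1 of [5] has the same assumptions, penalty and probability. It has the constant $2$ in place of $3/2$ in $\varepsilon$, and in place of $M$ it has
$$
M_{\rm printed}=6\,(1+8/\alpha)\,d\,\max\{K_{\Sigma^*}K_{\Gamma^*},\ K_{\Sigma^*}^3K_{\Gamma^*}^2\}.
$$
The last display of its proof [5, Section 4.3], however, requires $\bar\delta_f(n,p^\tau)\le1/M_{\rm corrected}$, where
$$
M_{\rm corrected}=6\,(1+8/\alpha)^2\,d\,K_{\Sigma^*}^3K_{\Gamma^*}^2.
$$
The extra factor $1+8/\alpha$ is the correction found by Graczyk et al. [3, Section 3.4].

To compare the three quantities, put $\kappa=K_{\Sigma^*}^2K_{\Gamma^*}$. Since $|||\Gamma^*_{SS}|||_\infty\le K_{\Sigma^*}^2$, submultiplicativity gives $\kappa\ge1$. Hence
$$
M_{\rm corrected}=2(8+\alpha)\kappa\,M\ge16M,\qquad M_{\rm printed}=2\alpha\kappa\,M.
$$
A smaller value of $M$ makes (5) easier to satisfy. Theorem 1 therefore always implies the corrected theorem, and it implies the printed one whenever $\alpha\kappa\ge1/2$. Section 5 shows that the printed one can fail when $\alpha\kappa$ is small.

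## 4 Proof of the main result

Write $\delta=\bar\delta_f(n,p^\tau)$, $\lambda=\lambda_n=8\delta/\alpha$ and $\mu=\lambda+\delta$. By (3) and (5), we have $\delta<1/v_*$ and $M\delta<1$. The second inequality gives
$$
d\,K_{\Sigma^*}K_{\Gamma^*}\,\mu\le\alpha/3.\tag{6}
$$
By (4), it suffices to prove the conclusions when $\|W\|_\infty\le\delta$. We assume this from now on, and the rest of the argument is deterministic.

### 4.1 An exact linear equation

We first check that Lemma 1 applies. The matrix $\Theta^*$ is supported on $S$ and satisfies $\Gamma^*\Theta^*=\Sigma^*$, so $\|\Theta^*\|_\infty\le K_{\Gamma^*}K_{\Sigma^*}$. By (6), it follows that $\Sigma^*_{ii}\ge1/\Theta^*_{ii}>\delta$, and thus $\widehat\Sigma_{ii}>0$.

Now define
$$
\Delta=\widehat\Theta-\Theta^*,\qquad D=\widehat\Theta^{-1}-\Sigma^*,\qquad H=\Sigma^*\otimes\widehat\Theta^{-1}\succ0.
$$
We have $H\Delta=\Sigma^*(\widehat\Theta-\Theta^*)\widehat\Theta^{-1}=\Sigma^*-\widehat\Theta^{-1}$. Together with (2), this gives
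$$
H\Delta=-D=-W-\lambda Z,\qquad\|D\|_\infty\le\mu.\tag{7}
$$

### 4.2 Incoherence of $H$

**Lemma 2.** *If a matrix $V$ is supported on $S$ and $\|(HV)_S\|_\infty\le\mu$, then*
$$
\|V\|_\infty\le\tfrac32K_{\Gamma^*}\mu\qquad\text{and}\qquad\|(HV)_{S^c}\|_\infty\le(1-\alpha/3)\,\mu.
$$

*Proof.* Let $g=\|(\Gamma^*V)_S\|_\infty$. Since $V_S=(\Gamma^*_{SS})^{-1}(\Gamma^*V)_S$, the definition of $K_{\Gamma^*}$ and Assumption 1 give
$$
\|V\|_\infty\le K_{\Gamma^*}\,g,\qquad\|(\Gamma^*V)_{S^c}\|_\infty\le(1-\alpha)\,g.
$$
Each row of $V$ has at most $d$ non-zero entries. By (6) and (7),
$$
\|HV-\Gamma^*V\|_\infty=\|\Sigma^*VD\|_\infty\le K_{\Sigma^*}\cdot d\,\|V\|_\infty\cdot\mu\le\alpha g/3.
$$
On $S$, this yields $(1-\alpha/3)\,g\le\mu$. Hence $g\le\frac32\mu$, which proves the first bound. On $S^c$, it yields
$$
\|(HV)_{S^c}\|_\infty\le(1-2\alpha/3)\,g\le(1-\alpha/3)^2g\le(1-\alpha/3)\,\mu.\qquad∎
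$$

### 4.3 Proof of Theorem 1

Since $H_{SS}\succ0$, there is a matrix $V$ supported on $S$ with $(HV)_S=(H\Delta)_S$. By (7), Lemma 2 applies to $V$.

Put $U=\Delta-V$. Then $HU$ vanishes on $S$, and $U$ agrees with $\widehat\Theta$ on $S^c$. Using (7), the relation $Z_{ij}\widehat\Theta_{ij}=|\widehat\Theta_{ij}|$ and Lemma 2, we obtain
$$
\begin{aligned}
\langle U,HU\rangle&=\sum_{(i,j)\in S^c}\widehat\Theta_{ij}\,\big(-W_{ij}-\lambda Z_{ij}-(HV)_{ij}\big)\\
&\le\big(\delta-\lambda+(1-\alpha/3)\mu\big)\sum_{(i,j)\in S^c}|\widehat\Theta_{ij}|.
\end{aligned}
$$
The factor in front of the last sum equals $2\delta-\alpha\mu/3$, which is negative because $\alpha\mu>8\delta$. Since $H\succ0$, it follows that $U=0$.

Thus $\Delta=V$ is supported on $S$, and $\|\Delta\|_\infty\le\frac32K_{\Gamma^*}\mu=\varepsilon$. This proves (a) and the inclusion in (b). Finally, if $|\Theta^*_{ij}|>\varepsilon$, then $\widehat\Theta_{ij}\ne0$ by (a). ∎

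## 5 Dependence on the incoherence parameter

When $d$, $K_{\Sigma^*}$ and $K_{\Gamma^*}$ stay bounded, Theorem 1 allows a noise level $\delta$ of order $\alpha^2$, whereas the printed statement allows order $\alpha$. We now show that $\alpha^2$ is the correct order.

### 5.1 A model on six nodes

For small $\alpha\ge0$, let $\rho=\sqrt{2-\alpha}-1$, so that $2\rho+\rho^2=1-\alpha$. Split the nodes into $L=\{1,2\}$, $T=\{3,4\}$ and $R=\{5,6\}$, and let
$$
P=\begin{pmatrix}5&-4\\-4&5\end{pmatrix},\qquad Q=\begin{pmatrix}1&0.99\\0.99&1\end{pmatrix}.
$$
Take independent vectors $X_T\sim N(0,Q^{-1})$ and $\xi,\xi'\sim N(0,P^{-1})$, and set $X_L=\rho X_T+\xi$ and $X_R=\rho X_T+\xi'$. Then
$$
\Theta^*=\begin{pmatrix}P&-\rho P&0\\-\rho P&Q+2\rho^2P&-\rho P\\0&-\rho P&P\end{pmatrix}.
$$
At and near $\alpha=0$, we have $\Theta^*_{34}=0.99-8\rho^2<0$. Hence $S^c=(L\times R)\cup(R\times L)$ and $d=6$. Since $\Theta^*\succ0$ at $\alpha=0$, both $K_{\Sigma^*}$ and $K_{\Gamma^*}$ stay bounded as $\alpha\to0$.

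To check Assumption 1, fix $i\in L$ and $j\in R$, and put $u=e_i-\rho e_{i+2}$ and $v=e_j-\rho e_{j-2}$. The variables $u^TX$ and $v^TX$ are coordinates of $\xi$ and $\xi'$, so
$$
\Sigma^*u\text{ is supported on }L,\qquad\Sigma^*v\text{ is supported on }R.\tag{8}
$$
For any $V$ supported on $S$, the matrix $G=\Sigma^*V\Sigma^*$ therefore satisfies $u^TGv=0$. That is,
$$
G_{ij}=\rho\,G_{i+2,\,j}+\rho\,G_{i,\,j-2}-\rho^2G_{i+2,\,j-2}.
$$
The three positions on the right lie in $S$. So row $(i,j)$ of $\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}$ has $\ell_1$ norm $2\rho+\rho^2=1-\alpha$, and by transposition so does row $(j,i)$. Assumption 1 thus holds with parameter $\alpha$.

### 5.2 Selection of a false edge

**Proposition 1.** *There is a constant $\lambda_0>0$ with the following property. In the model above, if $0<10\alpha\le\lambda\le\lambda_0$ and $\|W\|_\infty\le\alpha\lambda/8$, then the solution of (1) with $\lambda_n=\lambda$ has an edge outside $E(\Theta^*)$.*

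*Proof.* All limits are taken as $\lambda\to0$, uniformly over the allowed $\alpha$ and $W$. In particular, $\alpha\to0$ and $W/\lambda\to0$.

For small $\lambda$, Lemma 1 applies, and $C=\widehat\Theta^{-1}$ equals $\Sigma^*+D$ with $D=W+\lambda Z\to0$. Hence $\widehat\Theta-\Theta^*\to0$ and $(C_{TT})^{-1}\to Q$. For small $\lambda$, the signs of $\widehat\Theta$ and $\Theta^*$ then agree on $S$, so that
$$
Z_{13}=Z_{34}=Z_{46}=-1,\qquad Z_{14}=Z_{36}=1.
$$

Suppose that $\widehat\Theta_{LR}=0$. The matrix $C-C_{\cdot T}(C_{TT})^{-1}C_{T\cdot}$ vanishes in the rows and columns indexed by $T$. By the Schur complement formula, its block on $L\cup R$ is the inverse of the same block of $\widehat\Theta$. It therefore vanishes on $L\times R$ as well. Multiply this matrix by $u^T$ on the left and by $v$ on the right, where $u=e_1-\rho e_3$ and $v=e_6-\rho e_4$. Using (8), we find
$$
u^TDv=(Du)_T^T\,(C_{TT})^{-1}\,(Dv)_T.\tag{9}
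$$

For the left side, $u^TZv=Z_{16}-2\rho-\rho^2\le\alpha$ and $|u^TWv|\le(1+\rho)^2\|W\|_\infty\le\alpha\lambda/4$. So the left side of (9) is at most $\frac54\alpha\lambda\le\lambda^2/8$.

For the right side, $(Zu)_T=(-1,\,1+\rho)^T$ and $(Zv)_T=(1+\rho,\,-1)^T$, with $1+\rho\to\sqrt2$. So the right side of (9), divided by $\lambda^2$, tends to
$$
\begin{pmatrix}-1&\sqrt2\end{pmatrix}Q\begin{pmatrix}\sqrt2\\-1\end{pmatrix}=2.97-2\sqrt2>0.14>\tfrac18.
$$
This contradicts (9) for small $\lambda$. ∎

Now draw i.i.d. samples from this model. By Chebyshev's inequality, the tail condition holds with $v_*=1$ and $f(n,t)=cnt^2$, where $c>0$ does not depend on $\alpha$. Take $\tau=3$ and $n=\lceil 54/(c\alpha^4)\rceil$. As $\alpha\to0$,
$$
\bar\delta_f(n,6^3)=(2+o(1))\,\alpha^2,\qquad\lambda_n=(16+o(1))\,\alpha.
$$
By (4) and Proposition 1, for small $\alpha$ the estimator selects a false edge with probability greater than $5/6$.

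On the other hand, $M_{\rm printed}=O(1/\alpha)$. The printed sample size condition thus asks only for $n$ of order $\alpha^{-2}$, and it holds for small $\alpha$. The printed theorem would then exclude false edges with probability greater than $5/6$, so it is false. The same example shows that, with the prescribed $\lambda_n$, the quantity $M$ in Theorem 1 cannot be replaced by any quantity that is $o(\alpha^{-2})$ along this family.

## 6 Discussion

A Taylor expansion at $\Theta^*$ leaves a remainder that is quadratic in the error. The resulting inequality is useful only after the error is known to be small, and the fixed-point theorem in [5] supplies that information. In our proof, the corresponding term is $\Sigma^*VD$. Here $V$ is sparse by construction, $D$ is small by optimality, and the term is linear in $V$, so it can be absorbed directly. The witness construction and Lemmas 4–6 of [5] are thereby replaced by Lemma 2 and one inequality. The term $K_{\Sigma^*}^3K_{\Gamma^*}^2$ disappears from the sample size for the same reason.

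Two questions remain outside this analysis. First, the example in Section 5 refutes part (b) of the printed statement, and we have not determined whether its part (a) alone holds under the printed condition when $\alpha\kappa<1/2$. Second, for exponential tails our sample size still grows like $d^2\log p$. Whether $d^2$ can be reduced to $d$, as suggested in [5], is not settled here.

## Appendix A. Proof of Lemma 1

Choose $t\in(0,1]$ with $t\|\widehat\Sigma\|_\infty\le\lambda_n$, and let $B=(1-t)\widehat\Sigma+t\operatorname{diag}(\widehat\Sigma)$. Since $\widehat\Sigma\succeq0$ has positive diagonal, the smallest eigenvalue $b$ of $B$ is positive. The matrix $B-\widehat\Sigma$ has zero diagonal and entries at most $\lambda_n$ in absolute value. Hence the objective in (1) is at least
$$
\langle\Theta,B\rangle-\log\det\Theta\ \ge\ \sum_{k=1}^p(b\,\theta_k-\log\theta_k),
$$
where $\theta_1,\dots,\theta_p$ are the eigenvalues of $\Theta$. Each summand is bounded below and tends to infinity as $\theta_k\to0$ or $\theta_k\to\infty$. The sublevel sets of the objective are therefore compact subsets of the positive definite cone, and the minimum is attained. The minimizer is unique because $-\log\det$ is strictly convex. Since $-\log\det\Theta$ has gradient $-\Theta^{-1}$, equation (2) is the statement that zero is a subgradient of the objective at $\widehat\Theta$. ∎
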